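\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[square,comma]{natbib}
\usepackage[a4paper,margin=3.2cm]{geometry}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\begin{center}
{\Large\bf Decisions over Sequences:\\[3pt]
A Direct Proof of the Reduction Lemma}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract.}
The Reduction Lemma of Bhardwaj and Chatterjee concerns decision rules defined
on all infinite sequences from a finite set of alternatives. It says that a
rule which stops on every sequence has bounded stopping time. We prove it, for
an arbitrary set of decisions, in four sentences. We choose alternatives one at
a time without lowering the worst-case stopping time, and the point at which
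the rule stops on this one sequence bounds all the others. The proof uses no
subsequences, trees or topology, cites no theorem, and does not argue by
contradiction. The device behind it is classical, and the contribution is the
economy of the argument.

\medskip\noindent
{\bf Keywords:} stopping rules, sequences, Reduction Lemma, fan theorem

\medskip\noindent
{\bf JEL Classification Numbers:} D01, D09
}

\section{Introduction}

Building on the model of choice from lists of \citet{RS}, \citet{BC} study a
decision maker (DM) who is shown an unending sequence of alternatives from a
finite set. She follows a \textit{stopping rule} if, on each sequence, finitely
many observations settle her decision. She follows a \textit{bounded stopping
rule} if one number of observations is enough for all sequences. Their main
result, the Reduction Lemma, is that the first requirement implies the second.
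It underlies their results on finite automata and on the testability of choice
procedures.

Their proof supposes that stopping times are unbounded, extracts nested
subsequences from a family of ever slower inputs, and reaches a contradiction
at a diagonal limit. They also point out a route through Tychonoff's theorem,
and a third standard route goes through K\H{o}nig's lemma. The last two are
brief because the theorem they quote does the work.

In this paper, we ask instead how someone who controls the sequence would keep
the DM waiting for as long as possible. At each date he shows her an
alternative that leaves the worst-case stopping time unchanged. She must stop
on the sequence he produces, as on any other. When she does, the worst case is
finite, and so it was finite from the start. This is the entire proof.

Keeping the piece of a set on which a supremum is preserved is the familiar
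bisection argument for the extreme value theorem. Reading a uniform bound off a
single longest path is an idea found in \citet{Ish}. We claim neither as new.
Our observation is that applying the first to the stopping time itself gives
the second at once, with nothing in between. This removes several steps from
the diagonal, topological and tree proofs. Against the tersest folklore
argument we know, the saving is small, and we write that argument out so that
the reader can compare.

Section \ref{sec:setup} gives the definitions and the proof. Section
\ref{sec:compare} compares it with the other proofs. Section \ref{sec:lit}
discusses earlier work and concludes.

\section{Setup and The Reduction Lemma}\label{sec:setup}

Fix a non-empty finite set $X$ of alternatives and an arbitrary non-empty set
$Y$ of decisions, and let $\N=\{1,2,\ldots\}$. A \textit{sequence} is an element
$S$ of $X^{\N}$, and a \textit{decision rule} is a map $d:X^{\N}\to Y$. A
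\textit{segment} is a finite string of alternatives, possibly the empty string
$\varnothing$. We write $S|_k$ for the segment formed by the first $k$ entries
of $S$, and $M\cdot x$ for the segment $M$ followed by $x$. The set of sequences
that begin with $M$ is denoted by $B(M)$. All suprema are taken in
$\N\cup\{\infty\}$.

\subsection{Stopping and bounded-stopping rules}

The first $k$ entries of $S$ settle the decision when $d$ is constant on
$B(S|_k)$. The two classes of rules differ in whether $k$ may depend on $S$.

\begin{defn}
A decision rule $d$ is a stopping rule if for every sequence $S$ there is a
$k\in\N$ such that $d$ is constant on $B(S|_k)$.
\end{defn}

\begin{defn}
A decision rule $d$ is a bounded stopping rule if there is a $k\in\N$ such that
$d$ is constant on $B(S|_k)$ for every sequence $S$.
\end{defn}

As in \citet{BC}, the \textit{stopping time} of $d$ on $S$ is
\[
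k_d(S)\coloneqq\inf\{k\in\N : d\text{ is constant on }B(S|_k)\},
\]
which is $\infty$ if there is no such $k$. The sets $B(S|_k)$ shrink as $k$
grows, so $d$ is constant on $B(S|_k)$ exactly when $k_d(S)\le k$. Thus $d$ is a
stopping rule if and only if $k_d$ is finite everywhere, and a bounded stopping
rule if and only if $\sup k_d$ is finite. This is their Definition 4, the form
in which they prove the result.

\subsection{The Reduction Lemma}

The following is Theorem 1 of \citet{BC}.

\begin{theorem}\label{thm:main}
Let $X$ be finite. Every stopping rule $d:X^{\N}\to Y$ is a bounded stopping
rule.
\end{theorem}

\begin{proof}
A supremum over a finite union equals the supremum over one of the pieces, and
each $B(M)$ is the union of the finitely many sets $B(M\cdot x)$, $x\in X$.
Starting from $B(\varnothing)=X^{\N}$, we can therefore choose
$S(1),S(2),\ldots$ one after another so that
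\begin{equation}\label{eq:keep}
\sup_{T\in X^{\N}}k_d(T)\;=\sup_{T\in B(S|_k)}k_d(T)
\qquad\text{for every }k\in\N.
\end{equation}
Take $k=k_d(S)$, which is finite because $d$ is a stopping rule. For every
$T\in B(S|_k)$, the rule $d$ is constant on $B(T|_k)=B(S|_k)$, so the right side
of \eqref{eq:keep} is at most $k$.
\end{proof}

To illustrate, take an example from \citet{BC}: $X=\{x,y\}$, and the DM picks
the first alternative to appear twice. The worst-case stopping time is $3$.
Either first entry preserves it, so let $S(1)=x$. A second $x$ would lower the
worst case to $2$, so $S(2)=y$. Every continuation now has stopping time $3$.

\subsection{Some remarks}

The sequence $S$ was built without any assumption on $d$. Ties can be broken by
a fixed ordering of $X$, so the axiom of choice is not involved. The argument
therefore describes the slowest sequences of every rule.

\begin{proposition}
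Let $X$ be finite and let $d:X^{\N}\to Y$ be any decision rule. Then $k_d$
attains its supremum in $\N\cup\{\infty\}$, and it does so exactly at the
sequences that satisfy \eqref{eq:keep}.
\end{proposition}

\begin{proof}
Sequences satisfying \eqref{eq:keep} exist by the first two sentences of the
proof above. Let $S$ be one. If $k_d(S)=\infty$, it is a maximizer. Otherwise
the last sentence of that proof gives $\sup k_d\le k_d(S)$. Conversely, a
maximizer $S$ belongs to every $B(S|_k)$ and so satisfies \eqref{eq:keep}.
\end{proof}

Two features of the proof cannot be removed. The first is its use of the
finiteness of $X$. If $X=Y=\N$, the rule $d(S)=S(S(1)+1)$ has $k_d(S)=S(1)+1$,
which is finite everywhere and unbounded.

The second is that the sequence at which we invoke stopping depends on $d$. Let
$|X|\ge2$, fix any sequence $S^0$, and put $d(S^0)=1$ and $d(S)=0$ for all other
$S$. For $S\ne S^0$, the stopping time is the first position at which $S$
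differs from $S^0$. So $d$ stops on every sequence but one and is not bounded.
Hence no proper subset of $X^{\N}$, fixed in advance, is an adequate set of test
sequences for all rules. Once the test may depend on the rule, one sequence is
enough.

\section{Comparison with Other Proofs}\label{sec:compare}

We count as part of each proof any compactness principle that it quotes, since
that is where the difficulty lies.

\medskip\noindent\textit{The diagonal proof.}
\citet{BC} partition the inputs by stopping time and select one from each
class. They then prove a pigeonhole lemma, iterate it to obtain nested
subsequences, take a diagonal subsequence and pass to its limit. In our proof,
the selection in \eqref{eq:keep} replaces all of these steps.

\medskip\noindent\textit{The topological proof.}
The sets $B(S|_{k_d(S)})$ form an open cover of $X^{\N}$, and a finite subcover
gives a bound. One must still prove that $X^{\N}$ is compact. The usual
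elementary proof of this already builds a sequence entry by entry, so the
covers come on top of a construction like ours.

\medskip\noindent\textit{The tree proof.}
Suppose that $d$ is unbounded, and consider the segments $M$ such that $d$ is
not constant on $B(M)$. One checks that they are closed under truncation and
occur in every length, so that they form an infinite tree. One then singles out
the nodes with infinitely many descendants and shows that each has a child of
the same kind. Following such children gives a sequence on which $d$ never
stops. This uses two auxiliary classes of segments, each with its own
verification, and a contradiction. Our proof works with $k_d$ alone.

\medskip\noindent\textit{The continuation proof.}
The tersest argument we know is the following piece of folklore. Let $d_M$ be
the rule that sends $T$ to the decision of $d$ on $M$ followed by $T$. If each
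$d_{M\cdot x}$ has a bound $b_x$, then $d_M$ has the bound $1+\max_x b_x$.
Hence, if $d$ were unbounded, we could build a sequence $S$ with every
$d_{S|_k}$ unbounded. But some $d_{S|_k}$ is constant and therefore bounded, a
contradiction.

Our proof does without the family of continuation rules, the recombination of
their bounds and the contradiction. The sequence it builds also exists for
every rule and gives the exact bound, whereas the one above exists only under a
false supposition. The two proofs are nevertheless of about the same length and
rest on the same finite branching. We regard ours as the more direct, but we do
not claim that it is shorter or different in principle.

\section{Related Literature and Concluding Remarks}\label{sec:lit}

In mathematical terms, Theorem \ref{thm:main} says that a continuous map from
$X^{\N}$ to a discrete set is uniformly continuous. It goes back to the fan
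theorem of \citet{Bro} and the infinity lemma of \citet{Kon}. \citet{Ber}
surveys the relations among these three statements, and \citet{MRR} give an
accessible derivation of the fan theorem from the infinity lemma.

The closest earlier work is that of \citet{Ish}, who derives the fan theorem
from weak K\H{o}nig's lemma by way of a \textit{longest path} of a binary tree.
In the account of \citet[Sections 3 and 4]{Ber}, one enlarges the given tree to
an infinite one, finds a path in the enlarged tree, and shows that it is a
longest path of the original. Our sequence $S$ plays the role of that path, but
is obtained without either tree. \citet{Hen} uses longest paths to prove uniform
continuity on $[0,1]$, taking the modulus from a point of almost greatest
variation. These authors work in constructive mathematics, where our comparison
of possibly infinite suprema is not available. Our proof is classical and does
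not simplify their results.

The selection rule in \eqref{eq:keep} is borrowed from elementary analysis. There
one locates the maximum of a continuous function by repeatedly halving an
interval and keeping a half with the same supremum (for a treatment of the
extreme value theorem by bisection, see \citet{Per}). On an interval, that
argument ends with the completeness of the reals and a limit. Here neither is
needed: the successive choices are themselves the sequence, and the supremum is
pinned down after finitely many of them.

We have proved the Reduction Lemma directly from the definition of the stopping
time, using the finiteness of $X$ in one step and the stopping hypothesis at one
sequence. Since the statement is unchanged, the proof can replace the original
wherever \citet{BC} use the result.

\end{document}
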